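# Regret in Non-Episodic Restless Bandits Grows Linearly with the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for restless bandits are typically linear in the total number of states $\Sigma=\sum_k|S_k|$, while the known lower bound with one pull per step is $\Omega(\sqrt{\Sigma T})$. In tabular reinforcement learning, the analogous gap was closed in favor of the square root. We show that restless bandits behave differently. In the non-episodic model of Jung, Abeille and Tewari (2019), with one pull per step and a competitor of bias span at most $H$, every learner can be forced to have Bayesian regret $\Omega(\Sigma\sqrt{HT}/\log^{5/2}\Sigma)$. This holds even for $H=1$, and even if the learner sees all the arms. A complementary upper bound shows that, for bounded span, the minimax regret is $\Sigma\sqrt T$ up to logarithmic factors. The hard instance has two large arms and many arms of logarithmic size, which act as a rewritable memory.

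## 1. INTRODUCTION

A *restless bandit* (Whittle, 1988) consists of $K$ Markov chains, called arms, that keep moving whether or not they are pulled. The learner pulls $N$ arms per step, sees only their states, and does not know the transition matrices. The joint state space has size $\prod_k|S_k|$, but one hopes for regret governed by $\Sigma=\sum_k|S_k|$.

Ortner et al. (2012) study chains that are unaffected by pulls. They prove an upper bound linear in $\Sigma$ and a lower bound of $\Omega(\sqrt{\Sigma T})$. Jung et al. (2019) allow pulls to change the transitions, and they compete with a *policy mapping* in the sense of Jung and Tewari (2019). For $N=1$, their variant of Thompson sampling has Bayesian regret

$$
O\big((H+1)\,\Sigma\sqrt{\tau T}\,\log (\tau T)\big), \tag{1}
$$

where $H$ is the competitor's bias span and $\tau$ is the mixing time of the passive chains. The bound of Akbarzadeh and Mahajan (2022) for fully observed arms is also linear in $\Sigma$. Gast et al. (2021) leave a similar gap for rested arms.

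It is natural to blame the analysis. These proofs estimate each row of a transition matrix in $\ell_1$ distance, as Jaksch et al. (2010) do for tabular Markov decision processes (MDPs). In a tabular MDP, only the inner product of the row with one value function matters to first order, and the optimal regret has the square root of the number of states (Azar et al., 2017; Zhang and Ji, 2019; Zamir et al., 2026). Tian et al. (2020) obtain a similar saving for episodic factored MDPs, up to logarithms of the size of the joint state space.

We show that linear growth is unavoidable in restless bandits. Before one arm makes a transition, the learner can prepare the other arms in exponentially many ways. Each preparation is a different bet on the outcome, and choosing the best bet requires knowing the whole row.

Our construction borrows three ideas. Arms that store data and constrain one another through the activation budget appear in the hardness proof of Papadimitriou and Tsitsiklis (1999). Geometric holding times produce the factor $\sqrt H$, as in Jaksch et al. (2010). The statistical step is the hypercube method of Assouad (1983). The new ingredient is a memory whose cells have $O(\log\Sigma)$ states, can be rewritten at no cost, and are shared by all rows of the unknown matrix.

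### 1.1. Main Result

Let $\mu$ map each system $\theta$ to a policy, and let $J(\theta)$ be the long-run average reward of $\mu(\theta)$ in $\theta$. For a prior $Q$, the frequentist and Bayesian regrets are

$$
R(T;\theta)=TJ(\theta)-\mathbb E_\theta\sum_{t=1}^T r_t,\qquad BR(T)=\mathbb E_{\theta\sim Q}R(T;\theta).
$$

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $H\ge1$, $\Sigma\ge C$ and $T\ge C\Sigma^4H^7$. There is a problem with $N=1$, at most $\Sigma$ states in total and span at most $H$, satisfying the assumptions of Jung et al. (2019), on which every learner has*

$$
BR(T)\ge \frac{c\,\Sigma\sqrt{HT}}{\log^{5/2}\Sigma}.
$$

A more detailed statement appears in Sec. 5.3. The next result, proved in App. C, shows that the exponent of $\Sigma$ is exact.

**Theorem 2.** *For any family of systems and any policy mapping of span at most $H$, some learner has*

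$$
R(T;\theta)\le C(H+1)\,\Sigma\sqrt T\,\log(\Sigma T)
$$

*for every $\theta$ in the family. No mixing assumption is needed.*

For $N=1$ and any fixed $H\ge1$, the minimax regret is therefore $\tilde\Theta(\Sigma\sqrt T)$. The factor $\sqrt\tau$ can be removed from Eq. 1, and after that only logarithms can be saved. More generally, any bound $\tilde O(f(H)\Sigma^a\tau^b\sqrt T)$ with $b\ge0$ must have $a+b\ge1$, because our instance has $\tau=O(\Sigma)$ when $H=1$.

Three questions remain open. We do not close the gap between $\sqrt H$ and $H$. We do not rule out a bound of order $\sqrt{\Sigma\tau T}$. Finally, our arms react to being pulled, so Theorem 1 does not cover the narrower model of Ortner et al. (2012).

## 2. PRELIMINARIES

### 2.1. Problem Setting

Arm $k$ has a finite state space $S_k$ and a known reward function $r_k:S_k\to[0,1]$. At each step the learner pulls $N$ arms, observes their states and collects their rewards. The arms then move independently, by $P_k^{\rm active}$ if pulled and by $P_k^{\rm passive}$ otherwise. The system $\theta$ is the collection of these matrices.

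The first assumption of Jung et al. (2019) is that every passive chain is irreducible and aperiodic. Its mixing time is the number of steps after which it is within $\ell_1$ distance $1/4$ of stationarity from every start. We write $\tau$ for the largest such time.

### 2.2. Meta-States and Policy Mappings

The *meta-state* $\xi$ lists, for each arm, its last observed state $s$ and the time $n\ge1$ since that observation. Given $\xi$, the hidden states are independent. The law of arm $k$ is row $s$ of $P_k^{\rm active}(P_k^{\rm passive})^{n-1}$, denoted $p_\theta(k,s,n)$. Meta-states form a fully observed MDP, whose mean reward we denote by $r_\theta$.

The policy $\pi=\mu(\theta)$ is a deterministic function of the meta-state. The second assumption of Jung et al. is that its discounted values at any two meta-states differ by a bounded amount, uniformly in the discount factor. Their Proposition 2 then shows that $J(\theta)$ exists, does not depend on the start, and satisfies

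$$
J(\theta)+h_\theta(\xi)=r_\theta(\xi,\pi(\xi))+\mathbb E_\theta[h_\theta(\xi')\mid\xi,\pi(\xi)]. \tag{2}
$$

Up to an additive constant, $h_\theta$ is a pointwise limit of differences of discounted values. The mapping has *span at most $H$* if $\sup h_\theta-\inf h_\theta\le H$ for all $\theta$.

Let $V_t^\pi(\xi)$ be the expected reward of $\pi$ over $t$ steps from $\xi$. The $\beta$-discounted value equals $(1-\beta)\sum_{t\ge1}\beta^tV_t^\pi(\xi)$. Hence the second assumption holds, with span at most $H$, whenever

$$
|V_t^\pi(\xi)-V_t^\pi(\xi')|\le H\quad\text{for all }t,\xi,\xi'. \tag{3}
$$

## 3. CONSTRUCTION

We take $N=1$. The arms are a *dealer*, a *key* and $M$ *cells*. The key holds a slowly changing row index, and each cell holds one bit. The learner passes the row index from the key to the dealer. The dealer then draws a cell and a sign from that row, and the learner loses reward if the cell's bit differs from the sign. All communication uses the fact that exactly one arm is pulled per step.

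Fix integers $q\ge4$, $m\ge1$ and $2\le M\le D:=2^q$. Set

$$
w=2q+7,\qquad L=6w(m+1),\qquad \kappa=\frac1{4m},\qquad \rho=\frac{\kappa}{40ML},
$$

and let $0<\epsilon\le\rho/(8m)$. Rows are indexed by $i\in\{0,\dots,D-1\}$. Cells are indexed by $j\in\{0,\dots,M-1\}$, with addition modulo $M$. The unknown parameter is a sign matrix $z\in\{\pm1\}^{D\times M}$. To *refresh* a variable means to replace it by an independent uniform value.

The passive chains defined here have transient states. We make them irreducible by a small perturbation in Sec. 5.3.

### 3.1. The Key and the Cells

Let $\langle i\rangle$ be the $q$-digit binary expansion of $i$, with each 0 replaced by 01 and each 1 by 10. For signs, put $\langle+\rangle=10$ and $\langle-\rangle=01$. Define three families of *words*:

$$
a_i=1\,100\,\langle i\rangle\,00\,1,\qquad
d_{j,b}=1\,000\,\langle j\rangle\langle b\rangle\,1,\qquad
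e_{j,b}=1\,111\,\langle j\rangle\langle b\rangle\,1 .
$$

All words have length $w$, and all begin and end with 1.

The key and the cells are *session arms*. Such an arm is *idle* until it is pulled. That pull opens a *session*, which occupies the current step and the next $w-1$ steps whatever the learner does. The arm is then idle again.

A session has a *dictionary*, fixed at its first step. It *succeeds* if the arm's $w$ actions, with 1 meaning pulled, spell a word in the dictionary. Otherwise it *fails*. The arm's state records the position in the session and the set of dictionary words that agree with the actions so far. The reward is 0 in idle states, 1 at position $w$ if this set is nonempty, and $1/2$ otherwise. A successful session thus pays $1/2$ per pull on average, and a failed session pays $1/2$ less in total.

- **The key** stores a *label* $i$ and has dictionary $\{a_i\}$. The label is refreshed with probability $\rho$ after a step in which the key is idle and not pulled, and with probability $1-(1-\rho)^w$ at the end of a session. It does not change otherwise.
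- **Cell $j$** stores a bit $y_j\in\{\pm1\}$ and has dictionary $\{d_{j,y_j},e_{j,+},e_{j,-}\}$. A successful session with word $e_{j,b}$ is a *write*. At its end, the write *takes effect* with probability $\kappa$, setting $y_j=b$. After every step, following any write, $y_j$ is refreshed with probability $\rho$.

### 3.2. The Dealer

The dealer runs through *cycles*, whose timing does not depend on the actions. A cycle consists of:

1. a stay in a *rest* state, which is left with probability $1/(3wm)$ per step;
2. an *address zone*;
3. a *write zone*;
4. one or more *query zones*, after each of which the cycle ends with probability $1/m$.

Each zone lasts $3w$ steps, and its middle $w$ steps form its *block*. A cycle has mean length $L$. From any state, the remainder of the current cycle has mean length at most $L$.

During the address block the dealer records a row $I$. The $p$-th digit of $I$ is 1 exactly when the dealer is not pulled at position $2p+3$ of the block. On leaving the address zone, the dealer draws a *challenge* $(j,b)$ with probability

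$$
\frac{1+\epsilon\, b\,z_{Ij}}{2M}. \tag{4}
$$

It stores the challenge in place of $I$ until the cycle ends. No other transition depends on $z$.

Each block has a *template*:

| Block | Template |
|---|---|
| address | $1\,100\,{*}^{2q}\,00\,1$ |
| write | $1\,111\,\langle j+1\rangle\,{*}{*}\,1$ |
| query | $d_{j,b}$ |

A word *fits* a template if they agree outside the stars. Let $g_t$ be the reward of the dealer's state at time $t$. Outside blocks, $g_t=1$. Inside a block, $g_t$ is 0 where the template has 1, is 1 where it has 0, and is $1/2$ at a star.

The dealer needs at most $1+3wD+12wM$ states, the key at most $2wD$, and each cell at most $32w$. The total is at most $50wD$, while there are $DM$ unknown signs.

### 3.3. Sources of Randomness

We generate the process from the following independent ingredients:

- the *clock*, meaning the lengths of the rests and the numbers of query zones;
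- the challenge indices $j$, which are uniform whatever the row, and uniform variables that decide the signs $b$;
- a write coin and a refresh variable for each cell and each time;
- a chain $\Lambda(t)$ on rows that is refreshed with probability $\rho$ after every step.

We start $\Lambda$ from the key's label at its first idle time. By the choice of refresh probabilities, we may let the label equal $\Lambda(t)$ whenever the key is idle.

## 4. PLANNING PROBLEM

In this section $z$ is fixed and the initial state is arbitrary. Unless stated otherwise, a policy may randomize, use the whole history and see all arms.

Cycle 1 begins at the first time the dealer is at rest. For cycle $u$, let $\alpha_u$ be the first step of the address block and put $\Lambda_u=\Lambda(\alpha_u)$. Let $I_u$ be the recorded row, $(j_u,b_u)$ the challenge, and $Y_{uj}$ the bit of cell $j$ at the first step of the write zone. The *alignment* of the memory with the row is

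$$
X_u=\frac1M\sum_j z_{I_uj}Y_{uj}\in[-1,1].
$$

Given a horizon $t$, let $U$ be the least number such that cycles $1,\dots,U$ have total length at least $t$. The event $\{u\le U\}$ is known when cycle $u$ begins. Wald's identity gives

$$
t\le L\,\mathbb EU\le t+L. \tag{5}
$$

### 4.1. Faults

A *fault* is one of the following:

- pulling the dealer when $g_t=0$;
- pulling another arm when $g_t=1$, which we call an *intrusion*;
- a failed session, dated at its first step.

A zone is *clean* if it contains no fault.

**Lemma 3.** *In a clean zone, the block coincides with one successful session whose word fits the template, and all other pulls go to the dealer.*

*Proof.* Every template begins with 1, so some session arm is pulled in the block. Any session with a pull in the block lies inside the zone, and therefore succeeds. Its first and last steps are pulls. Neither can lie outside the block, since that would be an intrusion. So the session coincides with the block. It is unique because only one arm is pulled at the first step. Its word fits the template because the first two kinds of fault are absent. ∎

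In particular, a clean address zone has $I_u=\Lambda_u$. Call a query zone *mismatched* if $y_{j_u}\ne b_u$ at the first step of its block. A mismatched zone cannot be clean.

Call a write *scheduled* if it coincides with the write block of a cycle $u$ and acts on cell $j_u+1$. Within cycles $1,\dots,U$, we count:

- $F$, the faults;
- $G$, the mismatched zones;
- $W$, the unscheduled writes lying entirely in these cycles;
- $W'$, the address and write zones that are not clean.

**Lemma 4.** $F\ge G+\max\{W,W'\}$.

*Proof.* The bound $F\ge G+W'$ is immediate.

Every unscheduled write contains an intrusion. If the write does not coincide with a block, one of its end steps lies outside all blocks. If it does coincide with a block, its word has a 1 where that template has a 0.

If one of the write's intrusions lies outside the query zones, charge the write to it. Otherwise the write meets a query zone, and so it meets at most one block, which is a query block. A word $e_{j,b}$ has three more ones than any query template, so the write contains at least three intrusions. They lie in at most two zones, so two of them share a zone. Charge the write to one of these two.

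Different writes have disjoint pull times. The charged faults are therefore distinct, and every query zone that is not clean keeps an uncharged fault. Hence $F\ge G+W$. ∎

### 4.2. The Competitor

We define a stationary deterministic policy $\pi_z$. Suppose the dealer was last seen $n$ steps ago at position $p$ of a zone, with $w<p+n\le2w$. It is then at position $p+n-w$ of that zone's block. Let $i$ be the last observed label of the key. In a write or query zone, let $(j,b)$ be the challenge in the dealer's last observed state. Select an arm and a word as follows:

| Block | Arm | Word |
|---|---|---|
| address | key | $a_i$ |
| write | cell $j+1$ | $e_{j+1,\,z_{i,j+1}}$ |
| query | cell $j$ | $d_{j,b}$ |

The policy pulls the selected arm if the current letter of the word is 1. In all other cases it pulls the dealer.

From any initial meta-state, $\pi_z$ pulls only the dealer outside blocks. From cycle 1 on, all session arms are therefore idle when a block begins. The first pull of the address block reveals the current label. It follows that $W=W'=0$ and $F=G$.

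Define

$$
\lambda=\sum_{f\ge1}(1-1/m)^{f-1}(1-\rho)^{w(3f+1)},\qquad \gamma=\frac{\lambda\epsilon}4 .
$$

Since $m\ge\lambda\ge m-4\rho wm^2\ge m/2$, we have

$$
m\epsilon/8\le\gamma\le\rho/32. \tag{6}
$$

**Lemma 5.** *There is $J_0\in[0,1]$, independent of $z$, such that every policy satisfies*

$$
V_t\le tJ_0+3L+\mathbb E\Big[\gamma\sum_{u\le U}X_u-\frac{W+W'}8\Big], \tag{7}
$$

*and the competitor satisfies*

$$
V_t^{\pi_z}\ge tJ_0-2L+\gamma\,\mathbb E\sum_{u\le U}X_u. \tag{8}
$$

*Proof.* By the definition of the rewards, the total reward in cycles $1,\dots,U$ is at most

$$
\sum_s\max\{\tfrac12,g_s\}-\frac F2+\frac w2 , \tag{9}
$$

where $s$ ranges over these cycles. The last term covers sessions opened before cycle 1, which end within $w$ steps. For $\pi_z$, equality holds without that term.

Templates of the same kind have the same number of zeros. So the sum of $\max\{1/2,g_s\}$ over a cycle depends only on the clock. Write its mean as $LJ_0+m/4$. This defines $J_0\in[0,1]$.

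We next count mismatches. Suppose first that, from the first step of the write zone, cell $j_u$ changes only by refreshes. The $f$-th query block occurs with probability $(1-1/m)^{f-1}$ and begins $w(3f+1)$ steps later. The conditional mean number of mismatches in the cycle is then

$$
\frac m2-\frac\lambda2\,b_uY_{u,j_u}.
$$

The challenge and the bits $Y_{uj}$ come from simultaneous, independent transitions. By Eq. 4, the conditional mean of $b_uY_{u,j_u}$ given these bits and the past is $\epsilon X_u$.

Now allow writes. Any write on cell $j_u$ that ends in cycle $u$ after the draw is unscheduled. It takes effect with probability $\kappa$, and then affects at most $m$ query zones of that cycle in expectation. Since $\kappa m=1/4$,

$$
\mathbb EG\ge\mathbb E\sum_{u\le U}\Big(\frac m2-2\gamma X_u\Big)-\frac{\mathbb EW}4,
$$

with equality for $\pi_z$.

Combine this with Eq. 9, Lemma 4 and the inequality $\max\{W,W'\}-W/4\ge(W+W')/4$. The expected reward of cycles $1,\dots,U$ is at most

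$$
LJ_0\,\mathbb EU+\frac w2+\mathbb E\Big[\gamma\sum_{u\le U}X_u-\frac{W+W'}8\Big].
$$

For $\pi_z$, equality holds without $w/2$. The mean time before cycle 1 is at most $L$. The mean number of steps of these cycles after time $t$ is at most $2L$. Both claims now follow from Eq. 5. ∎

The next proposition collects the properties of the competitor. Its proof is in App. A.

**Proposition 6.** *For all $z$, $t$, $\xi$ and $\xi'$:*

1. $|V_t^{\pi_z}(\xi)-V_t^{\pi_z}(\xi')|\le6L$.
2. *The average reward of $\pi_z$ is at least $J_0+\gamma/(2L)$.*
3. *Every policy $\pi$ that sees only the pulled arms has $V_t^\pi(\xi)\le V_t^{\pi_z}(\xi)+6L$.*

## 5. REGRET BOUND

Let $z$ be uniform, and let $\mu$ map the system with parameter $z$ to $\pi_z$. Start from any meta-state in which the dealer has just been seen at rest. The law of the initial hidden state then does not depend on $z$. Fix a learner, which may see all arms, and let it pull the dealer after time $T$. Put $u_0=T/L$, and define $U$ with horizon $T$.

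### 5.1. Regret Decomposition

Define the alignment with the key's row by

$$
X_u^\circ=\frac1M\sum_jz_{\Lambda_uj}Y_{uj}.
$$

By Lemma 3, $\sum_{u\le U}|X_u-X_u^\circ|\le2W'$. Since $2\gamma\le1/8$, Eq. 7 and Proposition 6(2) give

$$
BR(T)\ge\gamma\Big(\frac{u_0}2-\mathbb E\sum_{u\le U}X_u^\circ\Big)-3L. \tag{10}
$$

### 5.2. Bounding the Alignment

The key spreads the cycles evenly over the rows. A large total alignment therefore requires knowledge of a constant fraction of all $DM$ signs.

**Lemma 7.** *If $u_0\ge2D/\rho$, then*

$$
\mathbb E\sum_{u\le U}X_u^\circ\le\frac{6\,\epsilon\,u_0^{3/2}}{\sqrt{DM}}.
$$

*Proof.* Define

$$
U_i=\sum_{u\le U}\mathbf 1\{\Lambda_u=i\},\qquad Z_{ij}=\sum_{u\le U}\mathbf 1\{\Lambda_u=i\}Y_{uj}.
$$

Then $|Z_{ij}|\le U_i$ and $\sum_{u\le U}X^\circ_u=M^{-1}\sum_{i,j}z_{ij}Z_{ij}$.

Condition on the past at time $\alpha_u$. The mean number of cycles from $u$ to $U$ is at most $1+\mathbb EU\le\frac32u_0$. Given the clock as well, $\Lambda_v=i$ has probability at most $1/D+(1-\rho)^{\alpha_v-\alpha_u}$ for $v\ge u$. So the conditional mean number of these cycles with label $i$ is at most

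$$
\frac{3u_0}{2D}+\frac1\rho\le\nu:=\frac{2u_0}D .
$$

This gives $\mathbb E_zU_i\le\nu$ and, by expanding the square, $\mathbb E_zU_i^2\le2\nu^2$ for every $z$.

Let $\mathbb P_z$ be the law of all states, all actions and $\Lambda$ up to the end of cycle $U$. Let $z'$ be $z$ with entry $(i,j)$ flipped, and put $\delta_{ij}(z)=\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})$. Only challenges drawn from row $i$ contribute to this divergence. Each contributes

$$
\frac\epsilon M\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}M .
$$

At most $U+1$ challenges are drawn, so the chain rule gives $\sum_{i,j}\delta_{ij}(z)\le\frac92\epsilon^2u_0$.

By Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$,

$$
|\mathbb E_zZ_{ij}-\mathbb E_{z'}Z_{ij}|\le\sqrt{2(\mathbb E_zZ_{ij}^2+\mathbb E_{z'}Z_{ij}^2)\,\delta_{ij}(z)}\le\nu\sqrt{8\,\delta_{ij}(z)}.
$$

Pairing $z$ with $z'$ under the uniform prior yields $\mathbb E[z_{ij}Z_{ij}]\le\nu\,\mathbb E\sqrt{2\delta_{ij}(z)}$. Summing over $(i,j)$ and applying Cauchy–Schwarz again,

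$$
\mathbb E\sum_{u\le U}X_u^\circ\le\frac\nu M\sqrt{DM\cdot9\epsilon^2u_0}=\frac{6\epsilon u_0^{3/2}}{\sqrt{DM}}.\qquad∎
$$

### 5.3. Putting Everything Together

It remains to make the passive chains irreducible. At each passive step, let the arm jump to a uniform state with probability $\eta$. App. B proves the following.

**Lemma 8.** *For all sufficiently small $\eta>0$, the passive chains are irreducible and aperiodic, with $\tau\le C/\rho$. Moreover:*

1. *each $\pi_z$ satisfies Eq. 3 with bound $7L$;*
2. *the average reward of each $\pi_z$ changes by at most $1/(2T)$;*
3. *for $t\le T$, the $t$-step value of any policy from any meta-state changes by at most $1/2$.*

**Theorem 1 (detailed form).** *Let $H\ge1$, $\Sigma\ge C$, $4\le K\le c\Sigma/\log\Sigma$ and $T\ge C\Sigma^4H^7$. There are a finitely supported prior on systems with $K$ arms, $N=1$ and at most $\Sigma$ states, and a policy mapping $\mu$, such that:*

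- *(a) all passive chains are irreducible and aperiodic, and $\tau\le CKH^2\log\Sigma$;*
- *(b) $\mu$ has span at most $H$;*
- *(c) from any meta-state and over any $t\le T$ steps, no policy that sees only the pulled arms beats $\mu(\theta)$ by more than $H$ in expectation;*
- *(d) every learner, even one that sees all arms, has*

$$
BR(T)\ge\frac{c\sqrt{K\Sigma HT}}{\log^2\Sigma}.
$$

Taking $K$ as large as allowed gives the statement in Sec. 1.1.

*Proof.* Let $M=K-2$, and let $D=2^q$ be the largest power of two with $50wD\le\Sigma$. Then $w=O(\log\Sigma)$ and $D=\Omega(\Sigma/\log\Sigma)$. For suitable constants, $D\ge\max\{M,16\}$. Set

$$
m=\max\Big\{1,\Big\lfloor\frac H{84w}\Big\rfloor\Big\},\qquad \epsilon=\frac1{24}\sqrt{\frac{DM}{u_0}}.
$$

We have $1/\rho=160mML$, $L\le12wm$ and $m\le H$. The hypothesis on $T$ therefore gives $u_0\ge DMm^2/\rho^2$. This implies both $\epsilon\le\rho/(8m)$ and $u_0\ge2D/\rho$.

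Lemma 7 bounds the expected total alignment by $u_0/4$. By Eqs. 6 and 10 and Lemma 8, the perturbed problem has

$$
BR(T)\ge\frac m{768}\sqrt{DMu_0}-3L-1\ge\frac m{1536}\sqrt{DMu_0}\ge c\sqrt{\frac{DMmT}w}. \tag{11}
$$

The middle step uses $\sqrt{DMu_0}\ge DM/\rho\ge10240L$. Lemma 8 and Proposition 6 give (a), and they give (b) and (c) with $7L\le84wm$ in place of $H$.

If $H\ge84w$, then $84wm\le H$ and $m\ge H/(168w)$, so Eq. 11 implies (d). If $H<84w$, then $m=1$, and we multiply all rewards by $H/(84w)$. Now (b) and (c) hold, and the regret is at least $cH\sqrt{DMT}/w^{3/2}$. This also implies (d). ∎

## Appendix A. Proof of Proposition 6

### A.1. Span

Take two runs of $\pi_z$ with arbitrary labels and bits at time $\alpha_1$. Align their cycles, and give them the same clock, challenge indices, write coins and refreshes.

The labels agree after the first label refresh. Once that cycle ends, the two runs write the same values. Cell $j$ then agrees from its next refresh onward. Thus the term $z_{I_uj}Y_{uj}$ differs between the runs in at most $1+2/\rho+L\le3/\rho$ cycles in expectation. Hence

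$$
\sum_u\mathbb E|X_u-X_u'|\le6/\rho. \tag{12}
$$

By Lemma 5 and Eq. 6, the two values differ by at most $5L+6\gamma/\rho\le6L$.

### A.2. Average Reward

Put $p=\kappa/M$, so that $\rho L=p/40$. In each cycle, independently, a given cell $j$ receives an effective write with probability $p$.

Let $u>3/p$. With probability at least $1-e^{-3}>0.95$, cell $j$ receives such a write in the $3/p$ cycles before $u$. The probability that the label or this cell is refreshed in those cycles or in cycle $u$ is at most $2\rho L(3/p+1)\le0.2$. Therefore $Y_{uj}=z_{I_uj}$ with probability at least $3/4$, and $\mathbb EX_u\ge1/2$.

The average reward exists by part 1. By the renewal theorem, $U/t\to1/L$ in $L^1$. Dividing Eq. 8 by $t$ and letting $t\to\infty$ proves part 2.

### A.3. Near-Optimality

Fix a policy $\pi$ that sees only the pulled arms. We first show that its faults do not help, and then that the competitor writes the best bits.

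In cycle $u$, write $j=j_u+1$. Call the cycle *regular* if all of the following hold:

- the key is idle and pulled at $\alpha_u$;
- the key is not pulled from time $\alpha_u+w$ to the end of the write block;
- a scheduled write occurs.

In a regular cycle, let $B_u$ be the sign in that write. Otherwise set $B_u=z_{\Lambda_uj}$. By Lemma 3, a cycle with clean address and write zones is regular.

Define auxiliary bits $\tilde y$ that equal the true bits at $\alpha_1$ and share their refreshes. At the end of each write block, set $\tilde y_j=B_u$ if that cell's write coin succeeds. No other writes act on $\tilde y$. Let $\tilde X_u$ be the alignment of these bits with row $\Lambda_u$.

In cycles $1,\dots,U$, a disagreement between $y$ and $\tilde y$ is created at most $W+W'$ times. Each concerns one cell and ends by that cell's next refresh. Since $M\ge2$,

$$
\mathbb E\sum_{u\le U}|X_u-\tilde X_u|\le(2+1/\rho)\,\mathbb E(W+W').
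$$

As $\gamma(2+1/\rho)\le1/8$, Eq. 7 gives

$$
V_t^\pi\le tJ_0+3L+\gamma\,\mathbb E\sum_{u\le U}\tilde X_u. \tag{13}
$$

Define $\hat X_u$ in the same way, with every $B_u$ replaced by $z_{\Lambda_uj}$. This is the alignment process of $\pi_z$ from some initial label and bits. Let $E_u$ be the event that $u\le U$, that $B_u\ne z_{\Lambda_uj}$, and that the write coin of cycle $u$ succeeds. Put

$$
\omega_u=\sum_{v>u}z_{\Lambda_uj}\,z_{\Lambda_vj}\,\mathbf 1\{\tilde y_j\text{ is neither rewritten nor refreshed before }\tilde X_v\text{ is read}\},
$$

where the interval in the indicator starts at the write of cycle $u$. Grouping the terms of $\tilde X_v-\hat X_v$ by the last effective write gives

$$
\mathbb E\sum_{v\le U}(\tilde X_v-\hat X_v)\le-\frac2M\sum_u\mathbb E[\mathbf 1_{E_u}\omega_u]+\frac2\rho .
$$

The last term covers the indices $v>U$, whose contribution from each cell ends at that cell's first refresh after cycle $U$.

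Let $\mathcal A_v$ be the event that $\tilde y_j$ receives no effective write in cycles $u+1,\dots,v-1$. Let $\mathcal B_v$ be the event that, before $\tilde X_v$ is read, the label is refreshed after $\alpha_u$ or cell $j$ is refreshed after the write of cycle $u$. These two events are independent, with

$$
\mathbb P(\mathcal A_v)=(1-p)^{v-u-1},\qquad \mathbb P(\mathcal B_v)\le4\rho L(v-u).
$$

Given $j$, the pair is also independent of $E_u$. Indeed, $\pi$ cannot observe a label refresh between $\alpha_u$ and the end of the write block without making the cycle irregular.

The $v$-th term of $\omega_u$ is at least $\mathbf 1_{\mathcal A_v}(1-2\cdot\mathbf 1_{\mathcal B_v})$. Therefore

$$
\mathbb E[\omega_u\mid E_u]\ge\frac1p-\frac{8\rho L}{p^2}>0 .
$$

It follows that $\mathbb E\sum_{v\le U}\tilde X_v\le\mathbb E\sum_{v\le U}\hat X_v+2/\rho$. Together with Eqs. 8, 12 and 13, this gives

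$$
V_t^\pi\le V_t^{\pi_z}+5L+8\gamma/\rho\le V_t^{\pi_z}+6L.\qquad∎
$$

## Appendix B. Proof of Lemma 8

**Mixing.** Consider first the unperturbed passive chains. A session arm is idle after $w$ steps and is then refreshed at rate $\rho$. Its laws from any two starts are within $\ell_1$ distance $2(1-\rho)^{t-w}$ after $t$ steps.

The dealer reaches rest within $2L$ steps with probability at least $1/2$. It then stays for $2L$ steps with probability $(1-1/(3wm))^{2L}\ge e^{-9}$. Hence, for every passive matrix $P$, the rows of $P^t$ are within distance $1/4$ of each other once $t\ge C/\rho$.

The perturbed matrix $P_\eta$ is positive, and $xP_\eta=(1-\eta)xP$ for every row vector $x$ with zero sum. This proves irreducibility, aperiodicity and the bound on $\tau$.

**Finite horizons.** Telescoping $P_\eta^n-P^n$ and using the contraction above bounds each of its rows by $O(\eta/\rho)$ in $\ell_1$ norm, uniformly in $n$. So the laws $p_\theta(k,s,n)$ converge uniformly as $\eta\to0$. Over $t$ steps, a jump occurs with probability at most $Kt\eta$. The $t$-step values therefore converge uniformly over policies and meta-states. This proves part 3.

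**Long horizons.** In the unperturbed system under $\pi_z$, consider the following sequence of events.

1. The dealer reaches rest within $9w$ steps and leaves it at time $10w$.
2. The label and all bits are refreshed to prescribed values just before the next address block.
3. This cycle and the next $M-1$ have prescribed lengths and challenges $(0,+),\dots,(M-1,+)$, with no further refresh or effective write.

Its probability is bounded below uniformly over initial meta-states. Every arm is observed during these cycles, so the sequence leads to one fixed meta-state after a fixed number $t_0$ of steps.

By uniform convergence, there is $\delta>0$ such that this meta-state is reached after $t_0$ steps with probability at least $\delta$, from every start and for all small $\eta\ge0$. By Doeblin's coupling, the mean rewards at time $t+1$ from any two starts differ from each other, and from the average reward, by at most $(1-\delta)^{\lfloor t/t_0\rfloor}$.

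This bound is summable and does not depend on $\eta$. Cutting off its tail and using finite-horizon convergence shows that the average reward converges. It also shows that $V_t^{\pi_z}(\xi)-V_t^{\pi_z}(\xi')$ converges uniformly in $t,\xi,\xi'$. There are finitely many $z$, so parts 1 and 2 follow from Proposition 6(1). ∎

## Appendix C. Proof of Theorem 2

We use the colored UCRL2 scheme of Ortner et al. (2012), restricted to candidates of bounded span as in Bartlett and Tewari (2009). No computational efficiency is claimed. The one additional observation is that long waiting times are rare. Assume $T\ge2$.

For $\zeta=(k,s,n)$, let $N_t(\zeta)$ count the pulls of arm $k$ before time $t$ that were made with last observation $s$ and waiting time $n$. Let $\hat p_t(\zeta)$ be the empirical law of the states then observed. Write $N(\zeta)=N_{T+1}(\zeta)$.

**Lemma 9.** *For every arm $k$,*

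$$
\sum_{s,n}\sqrt{N(k,s,n)}\le1+\sqrt{|S_k|\,T(1+\log T)}.
$$

*Proof.* Discarding the arm's first pull lowers the left side by at most 1. The remaining waiting times are lengths of disjoint intervals, so $\sum_{s,n}nN(k,s,n)\le T$. Apply Cauchy–Schwarz with weights $n$ and $1/n$. ∎

Let $\ell=\log(4\Sigma^2T^3)$. At the start $t_i$ of episode $i$, set

$$
c_i(\zeta)=\sqrt{\frac{2|S_k|\ell}{1\vee N_{t_i}(\zeta)}}.
$$

Call $\theta$ *plausible* if $\|p_\theta(\zeta)-\hat p_{t_i}(\zeta)\|_1\le c_i(\zeta)$ for all visited $\zeta$. Choose a plausible $\theta_i$ whose average reward $J(\theta_i)$ is within $1/T$ of the supremum over plausible systems. If none is plausible, choose any system. Run $\mu(\theta_i)$ until some counter reaches $1\vee2N_{t_i}(\zeta)$.

Weissman et al. (2003) show that the empirical law of $n$ independent samples on $S$ points has $\ell_1$ error at least $x$ with probability at most $2^Se^{-nx^2/2}$. At most $2\Sigma T$ triples can occur, each with at most $T$ samples. By a union bound, the true system $\theta$ is plausible in every episode except with probability $1/(\Sigma T)$.

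Apply Eq. 2 for $\theta_i$ at each step of episode $i$, and replace its rewards and transitions by the true ones. The $\ell_1$ distance between product laws is at most the sum of the distances between their factors. So the replacement costs at most

$$
(H+1)\sum_{\text{pulled }\zeta}\|p_{\theta_i}(\zeta)-p_\theta(\zeta)\|_1
$$

per step. The remaining bias terms telescope in expectation to at most $H$ per episode. The failure event contributes at most $3(H+1)$, since at most $\Sigma$ arms are pulled per step. Thus

$$
R(T;\theta)\le4(H+1)+H\,\mathbb E[\text{number of episodes}]+2(H+1)\,\mathbb E\sum_{\text{pulls}}c_i(\zeta).
$$

Each visited $\zeta$ ends at most $1+\log_2N(\zeta)\le2\sqrt{N(\zeta)}$ episodes. At its $j$-th visit, $j\le2(1\vee N_{t_i}(\zeta))$, so its radii sum to at most $4\sqrt{|S_k|\ell N(\zeta)}$. Lemma 9 now gives

$$
R(T;\theta)\le C(H+1)\sqrt\ell\,\sum_k\sqrt{|S_k|}\Big(1+\sqrt{|S_k|T(1+\log T)}\Big)\le C(H+1)\,\Sigma\sqrt T\log(\Sigma T).\qquad∎
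$$
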